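# A Short Proof, with Corrections, of the Moment Expansions for Boundary Aware Estimators of Integrated Density Derivative Products

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cheng (1997a) stated bias and variance expansions for a binned local polynomial estimator of $\int f^{(\gamma)}f^{(\nu)}$ when the support of the density $f$ may have end points. The expansions are false in the generality printed, so we prove corrected ones. The proof is short and rests on two facts: the estimator is a $V$-statistic, and its weights reproduce polynomials exactly. We assume that $f^{(p+1)}$ is Lipschitz on an interval carrying $f$, where $p$ is the degree of the fit, and that the weight function is compactly supported and of bounded variation. The variance has an explicit extra term from the end points. For symmetric weight functions this gives a necessary and sufficient condition for the printed variance formula. If the derivatives of $f$ are square integrable, as they are for bounded support, the leading bias terms are as printed. The bias also has a binning error and, when $\gamma\ne\nu$, a remainder that is in general larger than printed.

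*Keywords*: BOUNDARY EFFECTS; DATA BINNING; LOCAL POLYNOMIAL FITTING; QUADRATIC FUNCTIONAL; $U$-STATISTIC

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent with density $f$. Plug-in bandwidth rules need estimates of

$$\theta_{\gamma,\nu}=\int f^{(\gamma)}f^{(\nu)}.$$

Cheng (1997a) proposed an estimator $\hat\theta$ of $\theta=\theta_{\gamma,\nu}$ that fits local polynomials of degree $p$, with bandwidth $a$, to counts in bins of width $b$. Throughout,

$$0\le\gamma\le\nu\le p,\qquad s=\gamma+\nu\ \text{ is even},\qquad s\le p+1,\qquad k=p+1-\nu,$$

and $R(g)=\int g^2$. The main result of that paper, its theorem 2, assumes that $f^{(p+1)}$ is Lipschitz on the support of $f$ and that the weight function $K$ is compactly supported and twice differentiable. It asserts that, as $n\to\infty$, $a\to0$, $na^{s+1}\to\infty$ and $b/a\to0$,

$$E\hat\theta-\theta=\frac{\gamma!\,\nu!}{na^{s+1}}\int K_\gamma^*K_\nu^*+\frac{(1+\delta_{\gamma\nu})\nu!}{(p+1)!}a^k\theta_{\gamma,p+1}\int u^{p+1}K_\nu^*+O(n^{-1}a^{-s})+O(a^{p+1-\gamma}),\tag{1}$$

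$$\operatorname{var}\hat\theta=\frac{2(\gamma!\,\nu!)^2}{n^2a^{2s+1}}R(f)R(K_\gamma^**K_\nu^*)+\frac4n\Big\{\int f(f^{(s)})^2-\theta^2\Big\}+o(n^{-2}a^{-2s-1})+o(n^{-1}).\tag{2}$$

The equivalent kernels $K_m^*$ are defined in Section 2.

This statement cannot be proved as it stands. Take $f(x)=2x$ on $[0,1]$, $\gamma=\nu=1$, $p=2$ and $a=n^{-1/6}$. Then $f''=0$ and $\theta=4$, so formula (2) says that $n\operatorname{var}\hat\theta\to-64$. Formula (1) also needs restrictions. We therefore prove expansions for all the above $\gamma$, $\nu$ and $p$, with no condition on the rate at which $b/a\to0$. Formulae (1) and (2) follow from them under explicit conditions.

The argument works with the exact discrete weights. An average over a bin is an orthogonal projection, which deals with the binning bias in one step. A binomial identity shows that the first Hoeffding projection of the estimator is, away from the end points, a finite difference of $f$ of order $s$. No multinomial moments and no derivatives of $K$ are needed. Cheng (1997a) refers to the thesis Cheng (1994) for the proof. We have not been able to consult the thesis, which may contain further conditions, and we know of no other proof or earlier correction.

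Several ingredients are standard. The variance formula for $U$-statistics is due to Hoeffding (1948). For kernel estimators of $\theta_{\gamma,\gamma}$ without boundaries, see Hall and Marron (1987) and, for the diagonal terms, Jones and Sheather (1991). The closest argument that we know is that of Giné and Nickl (2008) for unbinned estimation of $\int f^2$ on the line. From it we borrow the idea of writing the bias through a convolution. Exact reproduction of polynomials is a familiar property of local polynomial weights (Fan and Gijbels, 1996). Related work includes González-Manteiga *et al.* (1996) on binned functionals, Huang and Fan (1999) on the regression analogue and Cheng (1997b) on the associated bandwidth selector.

Section 2 describes the estimator, Section 3 states the results and Section 4 proves them. Section 5 gives counterexamples to formula (1) and the consequences for bandwidth selection.

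## 2. THE ESTIMATORS

We use the following conditions.

*Condition 1.* The density vanishes outside a closed interval $D$, bounded or not, and $f^{(p+1)}$ is Lipschitz on $D$. The bins partition $D$. Derivatives are one sided at end points and are set to 0 outside $D$.

*Condition 2.* The function $K\ge0$ has bounded variation, vanishes outside $[-1,1]$ and has positive integral. If $D$ has a left end point then $\int_0^1K>0$, and if it has a right end point then $\int_{-1}^0K>0$.

*Condition 3.* The derivatives $f^{(j)}$, $j\le p+1$, are square integrable.

The choice of $[-1,1]$ only fixes the scale of $a$. Without the last part of condition 2, a continuous $K$ gives no fit at the extreme bin. Condition 3 is used only for the bias and is automatic for bounded support.

Under condition 1 the derivatives $f^{(j)}$, $j\le p+1$, are bounded and tend to 0 at infinity. Indeed, let $J\subset D$ be an interval of length $\delta$ with $x$ as one end. Taylor's theorem and the equivalence of norms on polynomials of degree $p+1$ give

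$$|f^{(j)}(x)|\le\text{const}\,\Big(\delta^{-j-1}\int_Jf+\delta^{p+2-j}\Big).$$

Let the bins have centres $x_i$ and counts $c_i$. Put $\hat f^{(m)}(x)=m!\,\beta_m$, where $\beta_0,\ldots,\beta_p$ minimize

$$\sum_iK\Big(\frac{x_i-x}{a}\Big)\Big\{\frac{c_i}{nb}-\sum_{j=0}^p\beta_j(x_i-x)^j\Big\}^2 .$$

Cheng's estimator is $\hat\theta=b\sum_i\hat f^{(\gamma)}(x_i)\hat f^{(\nu)}(x_i)$. With $U(t)=(1,t,\ldots,t^p)^{\rm T}$ and $e_{m+1}$ the $(m+1)$th unit vector, the equivalent kernels are

$$K_{m,c}^*(t)=e_{m+1}^{\rm T}\Big(\int_{-c}^\infty UU^{\rm T}K\Big)^{-1}U(t)K(t)\quad(t\ge-c),\qquad K_m^*=K_{m,1}^* .$$

Write $\epsilon=b/a$, and let sums over $t$ or $u$ run over $\epsilon\mathbb Z$. Put $\eta=\epsilon^2$ if $K$ is absolutely continuous on $\mathbb R$ with a derivative of bounded variation, and $\eta=\epsilon$ otherwise. The usual error bounds for Riemann sums and the trapezoidal rule give $\epsilon\sum_tg(t)=\int g+O(\eta)$ when $g$ is a polynomial times $K$, or a product of translates of two such functions. We take $a$ and $\epsilon$ to be small and ignore the null set of bin edges.

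Let $\bar x$ be the centre of the bin containing $x$. Let $P$ replace a function by its average on each bin, so that $P$ is an orthogonal projection in $L^2(D)$. For $x,y\in D$ define

$$S(x)=\epsilon\sum_i(UU^{\rm T}K)\Big(\frac{x_i-\bar x}a\Big),\qquad w_m(x,y)=m!\,e_{m+1}^{\rm T}S(x)^{-1}(UK)\Big(\frac{\bar y-\bar x}a\Big),\tag{3}$$

and set $w_m(x,y)=0$ for $y\notin D$. The normal equations give $\hat f^{(m)}(\bar x)=n^{-1}a^{-m-1}\sum_iw_m(x,X_i)$. Hence

$$\hat\theta=\frac1{n^2}\sum_{i,j}G(X_i,X_j),\qquad G(y,z)=\frac1{2a^{s+2}}\int_D\{w_\gamma(x,y)w_\nu(x,z)+w_\nu(x,y)w_\gamma(x,z)\}\,{\rm d}x.\tag{4}$$

With $T_mg(x)=a^{-m-1}\int w_m(x,y)g(y)\,{\rm d}y$, we have

$$\iint G(y,z)g_1(y)g_2(z)\,{\rm d}y\,{\rm d}z=\tfrac12\langle T_\gamma g_1,T_\nu g_2\rangle+\tfrac12\langle T_\nu g_1,T_\gamma g_2\rangle.\tag{5}$$

**Lemma 1.** Assume condition 2 and let $m\le p$.

(a) The weights $w_m$ are uniformly bounded and vanish for $|x-y|>2a$. If $x$ is further than $2a$ from the end points, then $w_m(x,y)=L_m\{(\bar y-\bar x)/a\}$, where $L_m$ does not depend on $x$ and $L_m=m!K_m^*+O(\eta)$ uniformly.

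(b) For $0\le j\le p$,

$$\epsilon\sum_tw_m(x,x+at)\,t^j=m!\,\delta_{jm}.\tag{6}$$

(c) If $g$ has $p+1$ continuous derivatives on $D$, then $T_mg=P(g^{(m)}+a^{p+1-m}\rho_m)$, where

$$\rho_m(x)=\epsilon\sum_tw_m(x,x+at)\,t^{p+1}\int_0^1\frac{(1-v)^p}{p!}g^{(p+1)}(x+atv)\,{\rm d}v.\tag{7}$$

*Proof.* Away from the end points, $S(x)$ does not depend on $x$ and equals $\int UU^{\rm T}K+O(\eta)$. Near an end point it dominates a Riemann sum for the same integral over $[0,1]$ or $[-1,0]$. These integrals are positive definite, which gives part (a). Part (b) is the identity $S(x)^{-1}S(x)=I$.

Each $at$ is a multiple of $b$, so $T_mg$ is the bin average of

$$x\mapsto a^{-m}\epsilon\sum_tw_m(x,x+at)g(x+at).$$

Taylor's theorem and equation (6) give part (c). ∎

In particular $T_mg\to g^{(m)}$ uniformly on bounded sets. Thus, if $g_1$ and $g_2$ are as in part (c) and $g_2$ has bounded support, equation (5) gives

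$$\iint G(y,z)g_1(y)g_2(z)\,{\rm d}y\,{\rm d}z\to\frac12\int_D\big(g_1^{(\gamma)}g_2^{(\nu)}+g_1^{(\nu)}g_2^{(\gamma)}\big).\tag{8}$$

## 3. ASYMPTOTIC PROPERTIES

Define

$$C(t)=\frac{\gamma!\,\nu!}2\int\{K_\gamma^*(u)K_\nu^*(u+t)+K_\nu^*(u)K_\gamma^*(u+t)\}\,{\rm d}u .$$

Call an end point $\xi$ of $D$ *rough* if $f^{(j)}(\xi)\ne0$ for some $j$ with $\gamma\le j<s$. At a rough end point let $j$ be the least such index, let $r\ge0$ be the least index with $f^{(r)}(\xi)\ne0$, and put

$$d_\xi=2(s-j)-r-1 .$$

Write $q_j(x)=x^j/j!$. For a rough left end point set

$$\kappa_\xi=f^{(j)}(\xi)^2f^{(r)}(\xi)\int_0^4\Phi_j^2\,q_r,$$

$$\Phi_j(v)=\frac12\int_0^\infty\{\nu!\,K_{\nu,c}^*(v-c)\,q_j^{(\gamma)}(c)+\gamma!\,K_{\gamma,c}^*(v-c)\,q_j^{(\nu)}(c)\}\,{\rm d}c .$$

For a right end point, first reflect $f$ and $K$. Since $s$ is even, reflecting the whole problem leaves $\hat\theta$ unchanged.

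**Theorem 1.** Assume conditions 1 and 2, and let $n\to\infty$, $a\to0$ and $b/a\to0$.

(a) If condition 3 also holds, then

$$E\hat\theta-\theta=\frac{\gamma!\,\nu!}{na^{s+1}}\Big\{\int K_\gamma^*K_\nu^*+O(a+\eta)\Big\}+\frac{(1+\delta_{\gamma\nu})\nu!}{(p+1)!}a^k\Big\{\theta_{\gamma,p+1}\int u^{p+1}K_\nu^*+O(a+\eta)\Big\}+O(b^2).\tag{9}$$

When $D=\mathbb R$ and $k$ is even, the second $O(a+\eta)$ can be replaced by $O(a^2+\eta)$.

(b) Every $\kappa_\xi$ is positive, and

$$\operatorname{var}\hat\theta=\frac{2R(f)R(C)+o(1)}{n^2a^{2s+1}}+\frac4n\Big\{\int f(f^{(s)})^2-\theta^2+o(1)\Big\}+\frac4n\sum_{\xi\ \rm rough}\frac{\kappa_\xi+o(1)}{a^{d_\xi}}.\tag{10}$$

Without condition 3, $\theta$ is read as $\lim_{N\to\infty}\int_{-N}^Nf^{(\gamma)}f^{(\nu)}$, which exists.

**Corollary 1.** In the setting of theorem 1, the following statements hold.

(a) Assume condition 3 and $b^2=O(a^{p+1-\gamma})$. Formula (1) holds if $\gamma=\nu$ and $\eta=O(a)$. It also holds if $\nu=\gamma+2$, $k$ is even, $D=\mathbb R$ and $\eta=O(a^2)$.

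(b) Suppose that $K$ is symmetric or that $\gamma=\nu$. Formula (2) holds if and only if every rough end point satisfies $d_\xi<0$ or $na^{2s+1-d_\xi}\to0$. In particular, it holds if $D=\mathbb R$ or $\nu=0$.

*Proof.* Part (a) is read from expansion (9). For part (b), symmetry of $K$ gives $K_m^*(-u)=(-1)^mK_m^*(u)$, so $C=(-1)^\gamma\gamma!\,\nu!\,K_\gamma^**K_\nu^*$. If instead $\gamma=\nu$, these two functions have the same $L^2$-norm by Plancherel's theorem. Thus formula (2) holds exactly when $n^{-1}a^{-d_\xi}=o(n^{-1}+n^{-2}a^{-2s-1})$ at every rough end point, which is the stated condition. ∎

*Remark 1.* For unbounded support, the bias formula needs some assumption beyond condition 1. Let $\phi$ be a smooth density with compact support in $(0,1)$, and let $\lambda_i=i^{-1/5}$. The density proportional to $\sum_{i\ge1}\lambda_i^5\phi\{(x-i)/\lambda_i\}$ satisfies condition 1 with $p=3$, yet $\theta_{2,4}=-\infty$.

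## 4. PROOF OF THEOREM 1

Let $B$ be the set of points of $D$ within $4a$ of an end point, so that $\Pr(X_1\in B)=O(a)$. Put

$$h(y)=\int G(y,z)f(z)\,{\rm d}z .$$

### 4.1. The Kernel of the V-statistic

By lemma 1(a), $a^{s+1}G$ is bounded and vanishes for $|y-z|>4a$. For $y\in D\setminus B$ we have $a^{s+1}G(y,z)=C_\epsilon\{(\bar z-\bar y)/a\}$, where

$$C_\epsilon(t)=\frac\epsilon2\sum_u\{L_\gamma(u)L_\nu(u+t)+L_\nu(u)L_\gamma(u+t)\}=C(t)+O(\eta)$$

uniformly in $t$. The function $C$ is continuous with compact support, and $f$ is Lipschitz on $D$. Splitting the expectations according to whether $X_1\in B$, we obtain

$$a^{s+1}EG(X_1,X_1)=C(0)+O(a+\eta),\qquad a^{2s+2}\operatorname{var}G(X_1,X_1)=O(a),\tag{11}$$

$$a^{2s+1}EG(X_1,X_2)^2=\int_{D\setminus B}f(y)\,\epsilon\sum_tC_\epsilon(t)^2\,(Pf)(y+at)\,{\rm d}y+O(a)\to R(f)R(C).\tag{12}$$

The key identity is

$$\epsilon\sum_tC_\epsilon(t)\,t^j=(-1)^\gamma s!\,\delta_{js},\qquad0\le j\le s.\tag{13}$$

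To see this, expand $t^j=\{(u+t)-u\}^j$ binomially. By equation (6), a power below $m$ sums to 0 against $L_m$. A term can therefore survive only if it gives $L_\gamma$ a power of at least $\gamma$ and $L_\nu$ a power of at least $\nu$. This forces $j=s$. Each half of $C_\epsilon$ then contributes $\frac12\binom s\gamma(-1)^\gamma\gamma!\,\nu!$, because $\gamma$ and $\nu$ have the same parity. Letting $\epsilon\to0$ in identity (13) shows that $R(C)>0$.

For $y\in D\setminus B$, the value $h(y)$ is the bin average of $a^{-s}\epsilon\sum_tC_\epsilon(t)f(y+at)$. Since $f^{(s)}$ is Lipschitz, Taylor's theorem and identity (13) give

$$h=(-1)^\gamma f^{(s)}+O(a)\quad\text{uniformly on }D\setminus B.\tag{14}$$

### 4.2. The Bias

Equations (4) and (5) give

$$E\hat\theta=n^{-1}EG(X_1,X_1)+(1-n^{-1})\langle T_\gamma f,T_\nu f\rangle .$$

Since $C(0)=\gamma!\,\nu!\int K_\gamma^*K_\nu^*$, the first term is the first term of expansion (9), by expression (11).

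For the second term, apply lemma 1(c) to $f$ and write $T_mf=PF_m$ with $F_m=f^{(m)}+a^{p+1-m}\rho_m$. Minkowski's inequality and condition 3 give $\|\rho_m\|_2=O(1)$. The Cauchy–Schwarz inequality on each bin gives $\|f^{(m)}-Pf^{(m)}\|_2\le b\|f^{(m+1)}\|_2$. As $P$ is an orthogonal projection,

$$\langle PF_\gamma,PF_\nu\rangle=\langle F_\gamma,F_\nu\rangle-\langle F_\gamma-PF_\gamma,\,F_\nu-PF_\nu\rangle .$$

Therefore

$$\langle T_\gamma f,T_\nu f\rangle=\theta+a^k\langle f^{(\gamma)},\rho_\nu\rangle+a^{p+1-\gamma}\langle f^{(\nu)},\rho_\gamma\rangle+O\{(b+a^{p+1-\gamma})(b+a^k)\}.\tag{15}$$

The remainder is $O(b^2+a^{2k})$. The third term equals the second if $\gamma=\nu$, and is $O(a^{k+2})$ otherwise. The factor $1-n^{-1}$ costs $O(n^{-1})$, which the first error term in expansion (9) absorbs.

It remains to evaluate $\langle f^{(\gamma)},\rho_\nu\rangle$. Replacing $w_\nu(x,x+at)$ by $L_\nu(t)$ in equation (7) changes $\rho_\nu$ only on $B$, and by a bounded amount. With $\psi(z)=\int f^{(\gamma)}(x-z)f^{(p+1)}(x)\,{\rm d}x$, it follows that

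$$\langle f^{(\gamma)},\rho_\nu\rangle=\epsilon\sum_tL_\nu(t)\,t^{p+1}\int_0^1\frac{(1-v)^p}{p!}\psi(atv)\,{\rm d}v+O(|B|).\tag{16}$$

For $|z|\le a$, splitting the integral for $\psi$ between $D\setminus B$ and $B$ gives

$$|\psi(z)-\psi(0)|\le a\|f^{(\gamma+1)}\|_2\|f^{(p+1)}\|_2+O(|B|)=O(a).$$

Since $\psi(0)=\theta_{\gamma,p+1}$, we conclude that

$$\langle f^{(\gamma)},\rho_\nu\rangle=\frac{\nu!}{(p+1)!}\theta_{\gamma,p+1}\int u^{p+1}K_\nu^*+O(a+\eta).$$

This proves expansion (9).

If $D=\mathbb R$ and $k$ is even, then $B$ is empty, $a^{2k}\le a^{k+2}$ and $|\psi''|\le\|f^{(\gamma+2)}\|_2\|f^{(p+1)}\|_2$. Also $\psi'(0)=-\theta_{\gamma+1,p+1}=0$ by integration by parts, because $\gamma+p+2=s+k+1$ is odd. So $\psi(z)-\psi(0)=O(a^2)$, which completes part (a).

### 4.3. The Variance

We first show that $Eh(X_1)\to\theta$. Under condition 3 this follows from expansion (15).

In general, take $N$ so large that $B\subset[-N,N]$. Choose a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[-N,N]$ and 0 outside $[-N-1,N+1]$, with derivatives bounded independently of $N$. By expression (14),

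$$\Big|\int hf(1-\chi)\Big|\le\text{const}\cdot\Pr(|X_1|>N).$$

By result (8), $\int hf\chi$ has a limit as $a\to0$. This limit differs from $\int_{-N}^Nf^{(\gamma)}f^{(\nu)}$ by $o(1)$ as $N\to\infty$, since the derivatives of $f$ vanish at infinity. Letting $N\to\infty$ shows that $\theta$ exists and that $Eh(X_1)\to\theta$.

Hoeffding's formula, obtained by counting the pairs that share one index or two, is

$$\operatorname{var}\sum_{i\ne j}G(X_i,X_j)=n(n-1)\{4(n-2)\operatorname{var}h(X_1)+2\operatorname{var}G(X_1,X_2)\}.$$

By result (12), $\operatorname{var}G(X_1,X_2)\sim a^{-2s-1}R(f)R(C)$, so the right-hand side is at least of order $n^2a^{-2s-1}$. By expression (11), $\sum_iG(X_i,X_i)$ has variance $O(na^{-2s-1})$. The Cauchy–Schwarz inequality then shows that the diagonal terms are negligible. Hence

$$\operatorname{var}\hat\theta=\{1+o(1)\}\Big\{\frac{2R(f)R(C)}{n^2a^{2s+1}}+\frac4n\operatorname{var}h(X_1)\Big\},$$

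and expression (14) gives

$$\operatorname{var}h(X_1)=\int f(f^{(s)})^2-\theta^2+\int_Bh^2f+o(1).$$

If $D=\mathbb R$, part (b) is proved. Otherwise only $\int_Bh^2f$ remains.

### 4.4. The End Points

By translation and reflection it suffices to treat a left end point at 0. For $i<s$ put $h_i(y)=\int_DG(y,z)q_i(z)\,{\rm d}z$. Since $i\le p$, lemma 1(c) gives $T_mq_i=Pq_i^{(m)}$, so

$$h_i(y)=\frac12\int_D\big\{a^{-\nu-1}w_\nu(x,y)\,Pq_i^{(\gamma)}(x)+a^{-\gamma-1}w_\gamma(x,y)\,Pq_i^{(\nu)}(x)\big\}\,{\rm d}x .$$

Thus $h_i=0$ for $i<\gamma$. By definition (3), $w_m(ac,av)\to m!K^*_{m,c}(v-c)$ for $c,v>0$ whenever $K$ is continuous at $v-c$. Substituting $x=ac$ and using bounded convergence, we obtain

$$a^{s-i}h_i(av)\to\Phi_i(v)\quad\text{boundedly for }0<v\le4.\tag{17}$$

Now $f=\sum_{i<s}f^{(i)}(0)q_i+O(a^s)$ on $[0,8a]$, and $\int|G(y,z)|\,{\rm d}z=O(a^{-s})$. Hence

$$h=\sum_{\gamma\le i<s}f^{(i)}(0)h_i+O(1)\quad\text{on }[0,4a].$$

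If 0 is not rough, $h$ is bounded there and $\int_0^{4a}h^2f=O(a)$. If 0 is rough, then $a^{s-j}h(av)\to f^{(j)}(0)\Phi_j(v)$ and $a^{-r}f(av)\to f^{(r)}(0)q_r(v)$, both boundedly. Therefore

$$\int_0^{4a}h^2f=\{\kappa_0+o(1)\}\,a^{-d_0}.$$

This proves expansion (10).

Finally we show that $\kappa_0>0$. Since $f\ge0$, we have $f^{(r)}(0)>0$, so it is enough to show that $\Phi_j$ is not null on $[0,4]$. Let $l=s-1-j$. Choose a smooth $\phi$ that equals $q_l$ near 0 and vanishes outside a small neighbourhood of 0. By identity (13), $h_j$ vanishes on $D\setminus B$. So result (17) gives $\int h_j\phi\to\int_0^4\Phi_jq_l$, and comparison with result (8) yields

$$\int_0^4\Phi_jq_l=\frac12\int_0^\infty\big(q_j^{(\gamma)}\phi^{(\nu)}+q_j^{(\nu)}\phi^{(\gamma)}\big).$$

Integrating by parts $j-\gamma$ times gives

$$\int_0^\infty q_j^{(\gamma)}\phi^{(\nu)}=(-1)^{j-\gamma+1}\phi^{(l)}(0)=(-1)^{j-\gamma+1}.$$

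Likewise $\int_0^\infty q_j^{(\nu)}\phi^{(\gamma)}$ has this same value if $j\ge\nu$, and it is 0 if $j<\nu$. The sum is not 0. ∎

## 5. SHARPNESS AND CONSEQUENCES FOR BANDWIDTH SELECTION

The following examples are not needed for the proof. They show why expansion (9) differs from formula (1).

*Example 1 (binning).* Let $f(x)=2x$ on $[0,1]$, $\gamma=\nu=0$ and $p=2$. Then $T_0f=Pf$ and $\|Pf\|_2^2=\theta-b^2/3$. With $b=a^{5/4}$ and $n\ge a^{-5}$, the bias is $-a^{5/2}/3+O(a^4)$. Formula (1) claims that it is $O(a^3)$.

In the next two examples $\gamma<\nu$, and $b$ and $n^{-1}$ tend to 0 faster than every power of $a$.

*Example 2 (no end points).* Let $f$ be normal and $K$ symmetric. Put $i=1$ if $k$ is odd and $i=2$ if $k$ is even, and let $M=p+1+i$. Expanding $\psi$ further in equation (16) gives the additional bias term

$$(-1)^i\,a^{k+i}\,\frac{\nu!}{M!}\,\theta_{\gamma+i,p+1}\int u^MK_\nu^* .$$

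The factor $\theta_{\gamma+i,p+1}$ is, up to sign, an integrated squared derivative, so it is not 0.

The integral is the coefficient of $u^\nu$ in the $K$-weighted least squares fit of degree $p$ to $u^M$. This fit uses only the powers of the same parity as $M$, say $J$ of them, and $u^\nu$ is among these. The residual is orthogonal to them on $(0,1)$, so it changes sign there at least $J$ times. By Descartes's rule of signs, none of its $J+1$ coefficients vanishes.

Formula (1) therefore fails whenever $i<\nu-\gamma$. These are exactly the triples $(\gamma,\nu,p)$ that corollary 1(a) excludes on the line.

*Example 3 (an end point).* Let $f(x)=5(1-x)^4$ on $[0,1]$ and $(\gamma,\nu,p)=(0,2,3)$. Put $\mu(c)=\int_{-c}^1t^4K^*_{2,c}$. By equations (7) and (15), the bias is

$$10\mu(1)a^2+50a^3\int_0^1\{\mu(c)-\mu(1)\}\,{\rm d}c+o(a^3),$$

whereas formula (1) allows no $a^3$-term. For uniform $K$, the fourth Legendre polynomial gives

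$$\mu(c)=\tfrac3{14}(1+c)^2-\tfrac32(1-c)^2<\mu(1)\qquad(0\le c<1).$$

So the $a^3$-term is present. By continuity it is also present for smooth $K$ close to the uniform kernel in $L^1$.

The correction to the variance matters for bandwidth selection. Suppose that $\nu\ge1$ and that $f(\xi)f^{(\gamma)}(\xi)\ne0$ at some end point. Then $d_\xi=2\nu-1$, so $n\operatorname{var}\hat\theta\to\infty$ however large $p$ is. For such densities the estimator does not attain mean-squared error of order $n^{-1}$, contrary to remark 5 of Cheng (1997a).

The selector in that paper uses $(\gamma,\nu,p)=(2,2,3)$ with $a$ of order $n^{-1/7}$. For the exponential density, theorem 1 shows that both the variance and the mean-squared error then have exact order $n^{-4/7}$. Cancelling the two leading bias terms therefore does not give the rate $n^{-5/7}$ that formula (2) would suggest. The estimator remains consistent, with error $O_p(n^{-2/7})$.
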